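# On the overestimation of extreme upper quantiles by the ET method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how much the Exponential Tail (ET) method can overestimate a positive extreme quantile when nothing is assumed about the shape of the tail. The orders of the quantile and of the threshold are regular sequences $n^{-p+o(1)}$ and $n^{-p'+o(1)}$. If $p>p'$, no distribution keeps the ratio of estimate to quantile, with probability tending to one, above a constant larger than Specht's ratio $S(p/p')$. For instance, $S(2)\approx1.0615$. If $p=p'=1$ and enough excesses are used, the corresponding ceiling is the error of the Normal distribution, and it comes from Hardy's inequality. Both ceilings are attained. More generally, we find all positive continuous curves that the normalized error can follow over the sample sizes $N\le n\le N^A$. We also show that it can converge to a positive constant only for Weibull-type tails.

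**Key-words:** Exponential Tail, Extreme quantiles, Hardy's inequality, Regular variation.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, and put $V(t)=\inf\{x:F(x)\ge1-e^{-t}\}$. The target is the quantile $q_n=V(T_n)$, where $T_n=-\ln\alpha_n$ and $\alpha_n\le1/n$. The ET estimate (Breiman, Stone and Kooperberg, 1990) is
$$\hat q_n=X_{(n-m_n)}+\frac{\Delta_n}{m_n}\sum_{i=1}^{m_n}\big(X_{(n-i+1)}-X_{(n-m_n)}\big),$$
where $t_n=\ln(n/m_n)$ and $\Delta_n=T_n-t_n$. Its relative error is $\varepsilon_n=\hat q_n/q_n-1$.

Girard and Diebolt (1998) studied this error for four standard families, in particular with
$$\alpha_n=kn^{-p}(\ln n)^{-q},\qquad m_n=\lfloor k'n^{1-p'}(\ln n)^{-q'}\rfloor. \tag{1}$$
For $p=p'=1$, they found that the approximation error is equivalent to a constant times $(q-q')^2(\ln\ln n/\ln n)^2$ in two cases. The constant is $(\beta-1)/(2\beta^2)$ for the Weibull distribution and $1/8$ for the Normal distribution. The first can be arbitrarily negative, but it never exceeds the second. **Can any distribution, however irregular, make ET overestimate more than the Normal distribution does?**

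At one sample size it can, by having an atom just above the threshold. We show that it cannot do so persistently.

- Theorem 1 describes the positive error curves that can occur over a window of sample sizes. When $p=p'=1$, they are exactly the weights of Hardy's inequality.
- Theorem 2 gives the sharp ceiling for a fixed distribution, and the longest window over which a higher error can be sustained.
- Theorem 3 deduces the form of the tail from the limit of the error.

The tuning sequences must satisfy (A1)–(A3) below, which for (1) with $p=p'=1$ require $q'\le-2$. Of $F$ we ask only that the quantiles be positive. It need not belong to any domain of attraction.

Earlier analyses assume a regular tail. Diebolt and Girard (2003) obtained the limiting distribution of the estimate. The closest work is Albert, Dutfoy and Girard (2020), who give consistency conditions and equivalents for the deterministic extrapolation error under regular variation assumptions on the derivatives of $V$. In the Gumbel domain, de Valk (2016, Proposition 1(b)) showed that if this error is negligible relative to the extrapolated increment for every ratio $p/p'$, then $V$ is extended regularly varying with index 1. That is a precursor of the case $\kappa=0$ of Theorem 3. We know of no earlier bound valid for all tails.

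The constants are classical in analysis: $1/4$ is the oscillation constant of Kneser (1893), and $S$ is the ratio of Specht (1960). Theorem 3 is a Mercerian theorem, and its rescaling argument follows the tradition of Drasin and Shea (1976).

## 2 Assumptions and preliminary results

The following assumptions are in force throughout. They do not involve $F$.

**(A1)** $\alpha_n\le1/n$, $m_n\to\infty$, $t_n\sim p'\ln n$ with $0<p'\le1$, and $t_n-t_{n-1}=O(m_n^{-1/2})$.

**(A2)** $\Delta_n=\Delta(t_n)+O(m_n^{-1/2})$ for a nondecreasing $\mathcal C^2$ function $\Delta$ such that $\Delta(t)/t\to\lambda-1\in[0,\infty)$, $\Delta'=O(\Delta/t)$ and $\Delta''=O(\Delta/t^2)$.

**(A3)** $\sqrt{m_n}\,\Delta_n/t_n\to\infty$.

Note that $\Delta_n\ge\ln m_n\to\infty$. The sequences (1), with $\alpha_n\le 1/n$ and $m_n\to\infty$, satisfy (A1) and (A2) with $\lambda=p/p'$. Condition (A3) is automatic if $p>p'$. If $p=p'=1$, it means $q'\le-2$. This is the range in which the approximation error dominates the estimation error for the Normal distribution.

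We write $T(t)=t+\Delta(t)$, and normalize the error by $\delta_n=\delta(t_n)$, where
$$\delta(t)=1\quad(\lambda>1),\qquad \delta(t)=\frac{\Delta(t)^2}{2t^2}\quad(\lambda=1).$$
For (1) with $p=p'=1$, we have $\delta_n\sim\frac12(q-q')^2(\ln\ln n/\ln n)^2$. The letter $C$ denotes a positive constant that may change from line to line.

In the proofs we take $F(0)=0$. A fixed $F$ with $F(0)<1$ reduces to this case: replace $X_i$ by $\max(X_i,x_0)$, where $x_0>0$ and $F(x_0)<1$. Almost surely, this changes only finitely many $\varepsilon_n$.

Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,t))=V(t)$. Write $X_i=V(E_i)$ with $E_i$ i.i.d. $Exp(1)$, and let $Z_n(s)=\#\{i\le n:E_i>s\}$. Then
$$\hat q_n-q_n=\int G_n\,d\nu,\qquad G_n(s)=1_{\{Z_n(s)>m_n\}}+\Delta_n\frac{Z_n(s)}{m_n}1_{\{Z_n(s)\le m_n\}}-1_{\{s<T_n\}}. \tag{2}$$
The kernel $G_n$ does not depend on $F$. Its deterministic counterpart is
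$$G(t,s)=\Delta(t)e^{t-s}1_{\{s\ge t\}}-1_{\{t\le s<T(t)\}}.$$

By (A3), we can fix $\zeta_n=o(\Delta_n/t_n)$ with $\zeta_n\sqrt{m_n}\to\infty$. Define
$$\Omega_n=\Big\{\big|Z_n(s)/m_n-e^{t_n-s}\big|\le\zeta_ne^{(t_n-s)/4}\ \text{ for all }s\ge t_n-1\Big\},$$
$$\Omega_n^*=\Omega_n\cap\{\max_{i\le n}E_i\le T_n\},\qquad n(t)=\min\{n:t_n\ge t\}.$$

**Lemma 2.1** *We have $\mathbb P(\Omega_n)\to1$. For $t$ large, with $t=t_n$ or $n=n(t)$, the following hold on $\Omega_n$.*

*(i) $|G_n(s)-G(t,s)|\le CB(t,s)$ for all $s$, where*
$$B(t,s)=\Delta(t)\zeta_ne^{(t-s)/4}1_{\{s\ge t\}}+\Delta(t)1_{\{|s-t|\le3\zeta_n\}}+1_{\{|s-T(t)|\le\zeta_n\}}.$$

*(ii) $G_n=0$ on $[0,t-1)$, $G_n\ge0$ on $[0,t+1]$, and $G_n\ge\Delta(t)/4$ on $[t+\frac12,t+1]$.*

*(iii) $0\le G_n(s)+1_{\{s<T_n\}}\le C\Delta(t)e^{-|s-t|/4}$ for $s\ge t-1$. On $\Omega_n^*$, moreover, $G_n=0$ on $[T_n,\infty)$.*

In particular, $\mathbb P(\Omega_n^*)\ge(1-\alpha_n)^n-\mathbb P(\Omega_n^c)\ge e^{-1}-o(1)$.

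**Lemma 2.2** *Let $t=t_n$. Suppose that, on $[t-1,\infty)$, $V$ is absolutely continuous and $V'(s)\le C\,t^{-1}V(t)(s/t)^C$. Then, on $\Omega_n$ and uniformly in such $V$,*
$$\hat q_n-q_n=V(t)+\Delta(t)\int_0^\infty V'(t+u)e^{-u}du-V(T(t))+o(\delta_nV(t)).$$

No such expansion is available for an arbitrary $V$. We shall average (2) over the sample size instead.

A *selection* is a choice of one sample in $\Omega_n^*$ for each large $n$. It makes $G_n$ and $e(t)=\varepsilon_{n(t)}/\delta(t)$ deterministic. A *weight* is a continuous function $\chi$ with compact support in $(0,\infty)$, which has a Lipschitz derivative if $\lambda=1$. Define $\nu_r$ by $\nu_r([0,y))=V(ry)$. For $0<b\le\infty$, (2) gives
$$\int_0^b\chi(x)\,e(rx)\,q_{n(rx)}\frac{dx}x=\int J_r^b\,d\nu_r,\qquad J_r^b(y)=\int_0^b\chi(x)\frac{G_{n(rx)}(ry)}{\delta(rx)}\frac{dx}x. \tag{3}$$
Put
$$J(y)=(\lambda-1)\chi(y)-\int_{y/\lambda}^y\chi(x)\frac{dx}x\quad(\lambda>1),\qquad J(y)=(y\chi(y))'\quad(\lambda=1).$$

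**Proposition 2.1** *The following hold as $r\to\infty$, uniformly in $y\ge0$ and in the selection.*

*(i) $J_r^\infty\to J$, and $J_r^\infty$ vanishes outside a fixed compact subset of $(0,\infty)$.*

*(ii) If $\chi\ge0$ and $\chi(b)>0$, then $J_r^b\le(J+o(1))1_{[0,b_r]}$, where $b_r=b+\sqrt{\Delta(r)}/r$.*

The proofs of these three results and of Lemma 3.1 are in the appendices.

## 3 Main results

### 3.1 Error curves

Let $A>1$, and let $\kappa$ be positive and continuous on $[1,A]$, extended by constants outside. We call $\kappa$ *attainable* if there are distributions $F_N$ on $(0,\infty)$ under which
$$\varepsilon_n/\delta_n-\kappa(\ln n/\ln N)\to0$$
in probability as $N\to\infty$, uniformly in $n\in[N,N^A]$. Define
$$\mathcal Mf(x)=f(x)+(\lambda-1)xf'(x)-f(\lambda x)\quad(\lambda>1),\qquad \mathcal Mf(x)=-x^2f''(x)\quad(\lambda=1).$$
Let $f$ be the continuous solution, of class $\mathcal C^1$ if $\lambda=1$, of
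$$\mathcal Mf(x)=\kappa(x)f(\lambda x)\ \text{ for }0<x<A,\qquad f=1\ \text{ on }[A,\infty). \tag{4}$$

**Theorem 1** *Assume (A1)–(A3).*

*(i) If $f$ has no zero in $(1,A)$, then $\kappa$ is attainable.*

*(ii) If $f$ has a zero in $(1,A)$, then $\kappa$ is not attainable. More precisely, there are $\gamma>0$, $N_0$ and $\pi_N\to0$ with the following property. For every $N\ge N_0$ and every $F$ with $F(0)=0$, some $n\in[N,N^A]$ satisfies*
$$\mathbb P\big(\varepsilon_n\le(1-\gamma)\kappa(\ln n/\ln N)\,\delta_n\big)\ge(1-\alpha_n)^n-\pi_N. \tag{5}$$

*(iii) If $\lambda=1$, then $\kappa$ is attainable if and only if*
$$\int_1^A\kappa(x)\frac{g(x)^2}{x^2}dx\le\int_1^Ag'(x)^2dx\quad\text{for all }g\in H^1(1,A)\text{ with }g(1)=0.$$

**Proof.**

*Step 1. A weight.* If $f>0$ on $(a,A]$, then $f'>0$ on $[a,A)$. For $\lambda=1$, this follows from concavity. For $\lambda>1$, we have
$$(\lambda-1)xf'(x)=(1+\kappa(x))f(\lambda x)-f(x).$$
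The right side is positive near $A$, and it would also be positive at the largest zero of $f'$ in $[a,A)$. So there is no such zero.

**Lemma 3.1** *If $f$ has a zero in $(1,A)$, there are a weight $\chi\ge0$ supported in $(1,A)$ and a point $b$ with $\chi(b)>0$ such that*
$$J(y)<I(y):=\int_0^b\chi(x)\kappa(x)1_{\{y<\lambda x\}}\frac{dx}x\quad\text{for }0\le y\le b.$$

*Step 2. Proof of (ii).* By compactness, $J<(1-2\gamma)I$ on $[0,b]$ for some $\gamma\in(0,\frac12)$. The functions
$$I_r(y)=\int_0^b\chi(x)\kappa(x)1_{\{ry<T_{n(rx)}\}}\frac{dx}x$$
are nonnegative and converge uniformly to $I$. By Proposition 2.1(ii) and the continuity of $J$ and $I$, we have $J_r^b\le(1-2\gamma)I_r$ everywhere once $r$ is large. Integrating against $\nu_r$ and using (3), we obtain
$$\int_0^b\chi(x)\big[e(rx)-(1-2\gamma)\kappa(x)\big]q_{n(rx)}\frac{dx}x\le0. \tag{6}$$
This holds for every $F$ and every selection, as soon as $r$ exceeds a bound that depends on neither.

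Let $\pi_N=\sup_{n\ge N}\mathbb P(\Omega_n^c)$ and $r=p'\ln N$. Suppose that (5) fails for every $n\in[N,N^A]$. Each of these $\Omega_n^*$ then contains a sample with $\varepsilon_n>(1-\gamma)\kappa(\ln n/\ln N)\delta_n$, and we select it. Uniformly on the support of $\chi$,
$$\ln n(rx)/\ln N\to x,\qquad \delta_{n(rx)}/\delta(rx)\to1.$$
For large $N$, the bracket in (6) is therefore positive on this support, which is a contradiction.

*Step 3. Proof of (i).* Suppose first that $f(1)>0$. Let $\tilde f$ solve (4) with $A$ replaced by a slightly larger number. By continuous dependence, $\tilde f$ is positive on $[a_0,\infty)$ for some $a_0<1$. By Step 1, it is nondecreasing there. Define $F_N$ by
$$V(s)=\tilde f(\max(s/r,a_0)),\qquad r=p'\ln N.$$
For $n\in[N,N^A]$, we have $x:=t_n/r=\ln n/\ln N+o(1)$, and Lemma 2.2 applies uniformly.

If $\lambda>1$, $\tilde f'$ is uniformly continuous near $[1,A]$. If $\lambda=1$, so is $\tilde f''$, and $\tilde f'$ is Lipschitz on $[a_0,\infty)$. In both cases, replacing the integral in Lemma 2.2 by $V'(t_n)$ costs $o(\delta_n)$. Using Taylor's formula when $\lambda=1$, we get on $\Omega_n$
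$$\hat q_n-q_n=\delta_n\big(\mathcal M\tilde f(x)+o(1)\big),\qquad q_n=\tilde f(\lambda x)+o(1).$$
Hence $\varepsilon_n/\delta_n=\kappa(x)+o(1)$.

Suppose now that $f(1)=0$. Then $\kappa$ is the uniform limit, as $\eta\downarrow0$, of curves whose solutions are positive on $[1,A]$:

- If $\lambda=1$, take $(1-\eta)\kappa$ and use Sturm's comparison theorem.
- If $\lambda>1$, take $\kappa(x)f(\lambda x)/(f(\lambda x)+\eta)$, whose solution on $[1,\infty)$ is $(f+\eta)/(1+\eta)$.

A diagonal argument shows that attainability passes to uniform limits.

*Step 4. Proof of (iii).* This is Jacobi's classical criterion. If $f>0$ on $[1,A]$, then
$$\int_1^A(g'^2-\kappa g^2/x^2)\,dx=\int_1^Af^2\big((g/f)'\big)^2dx\ge0.$$
The case where $1$ is the largest zero of $f$ follows by applying this to $(1-\eta)\kappa$. If the largest zero is $a>1$, the quadratic form vanishes at $f1_{[a,A]}$. This function has a corner at $a$, so it is not a minimizer, and the form takes negative values. □

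### 3.2 The ceiling

Define
$$R(\theta)=\big(1+(\lambda-1)\theta\big)\lambda^{-\theta}-1\quad(\lambda>1),\qquad R(\theta)=\theta(1-\theta)\quad(\lambda=1).$$
This function has a unique maximizer $\theta^*$. Let $\kappa^*=R(\theta^*)$. Table 1 gives these values in terms of Specht's ratio
$$S(\lambda)=\frac{(\lambda-1)\lambda^{1/(\lambda-1)}}{e\ln\lambda}.$$

| Case | $\kappa^*$ | $\theta^*$ | $\ln A(\kappa)$ for $\kappa>\kappa^*$ |
|---|---|---|---|
| $\lambda=1$ | $\frac14$ | $\frac12$ | $\frac2\omega(\pi-\arctan\omega)$, where $\omega=\sqrt{4\kappa-1}$ |
| $\lambda>1$ | $S(\lambda)-1$ | $\frac1{\ln\lambda}-\frac1{\lambda-1}$ | first zero of the solution of (7) |

*Table 1. Ceiling, extremal index and critical window.*

The equation in the last column is
$$(\lambda-1)Y'(u)=Y(u)-(1+\kappa)Y(u-\ln\lambda)\ \text{ for }u>0,\qquad Y=1\ \text{ on }(-\infty,0]. \tag{7}$$

**Theorem 2** *Assume (A1)–(A3).*

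*(i) In probability, $\varepsilon_n/\delta_n\to R(1/\beta)$ for the Weibull distribution with shape $\beta$, and $\varepsilon_n/\delta_n\to R(1/2)$ for the Normal distribution.*

*(ii) If $\kappa>\kappa^*$, then $A(\kappa)$ is finite. The constant curve $\kappa$ is attainable on $[1,A]$ if and only if $A\le A(\kappa)$.*

*(iii) For every $F$ with $F(0)<1$ and every $\kappa>\kappa^*$,*
$$\limsup_{n\to\infty}\mathbb P(\varepsilon_n\le\kappa\delta_n)\ge e^{-1}.$$
*This upper limit equals 1 if $n\alpha_n\to0$. By (i), the constant $\kappa^*$ cannot be lowered.*

**Proof.** (i) For the Weibull distribution, $V(t)=t^{1/\beta}$. For the standard Normal distribution, $V'=M(V)$, where Mills' ratio satisfies $M(x)\sim x^{-1}$ and $M'(x)\sim-x^{-2}$. So $V$, $V'$ and $V''$ are equivalent to $\sqrt{2t}$ and its derivatives. In both cases, Lemma 2.2 gives
$$\hat q_n-q_n=V(t_n)+\Delta(t_n)V'(t_n)-V(T(t_n))+o(\delta_nV(t_n))$$
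on $\Omega_n$, and the limits follow.

(ii) For constant $\kappa$, the solution of (4) is $f(x)=Y(\ln(A/x))$, where $Y$ does not depend on $A$. If $\lambda=1$, then
$$Y(u)=e^{-u/2}\big(\cos(\omega u/2)+\omega^{-1}\sin(\omega u/2)\big),\qquad u\ge0.$$
Its first zero is the one in Table 1. If $\lambda>1$, then $Y$ solves (7), and $W(u)=e^{-u/(\lambda-1)}Y(u)$ solves
$$W'(u)=-PW(u-h),\qquad h=\ln\lambda,\quad P=\frac{(1+\kappa)\lambda^{-1/(\lambda-1)}}{\lambda-1}. \tag{8}$$
When $ePh>1$, every solution of (8) has arbitrarily large zeros (Győri and Ladas, 1991, Chapter 2). Here $ePh=(1+\kappa)/S(\lambda)>1$. Theorem 1 now gives the result.

(iii) Apply (5) with some $A>A(\kappa)$, and let $N\to\infty$. □

Thus, for (1) with $p=p'=1$ and $q'\le-2$, the constant $1/8$ of the Normal distribution is the largest that any tail can sustain. In particular, an error of larger order cannot be persistently positive. The Lognormal entry in Theorem 1(ii) of Girard and Diebolt (1998) should accordingly carry a minus sign, as the convexity of $V$ confirms.

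For $p=2p'$, the ceiling is an overestimation of about $6.15\%$, and the Normal distribution reaches $6.07\%$. In the same case, (7) gives $A(1)=2$. The estimate can therefore be held at twice the quantile from sample size $N$ to $N^2$, but not to $N^A$ with $A>2$. There is no similar protection against underestimation, since $R(\theta)\to-1$ as $\theta\to\infty$.

The estimator of Weissman (1978) is ET applied to $\ln X_i$. The results therefore hold for its relative error on the logarithmic scale, when the quantiles exceed 1. For $\lambda=1$, the ceiling is then reached by the Lognormal distribution.

### 3.3 Tails for which the error converges

**Theorem 3** *Assume (A1)–(A3) and $F(0)<1$. Suppose that $\varepsilon_n/\delta_n\to\kappa\in\mathbb R$ in probability, with $\kappa>-1$ if $\lambda>1$. Then $V$ is regularly varying, with an index $\theta\ge0$ such that $R(\theta)=\kappa$.*

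If $\kappa\ne0$, then $\theta>0$, so $-\ln(1-F)$ is regularly varying with index $1/\theta$. In particular, when $\lambda=1$, the ceiling can be the limit only if $1-F(x)=\exp(-x^2L(x))$ with $L$ slowly varying.

**Proof.** Since $\liminf\mathbb P(\Omega_n^*)>0$, there is a selection with $e(t)\to\kappa$. For this selection, $\hat q_n\ge\gamma q_n$ for some $\gamma>0$ and all large $n$.

*Step 1. Growth over one extrapolation step.* Let $D=\Delta(r)$, $t\in[r,r+D/4]$ and $n=n(t)$. By (2) and Lemma 2.1(ii)–(iii),
$$\gamma q_n\le\hat q_n\le V(t)+CD\int_{[0,t+\sqrt D)}e^{-|s-t|/4}d\nu(s)+o(1)\,q_n.$$
Absorb the last term, use $q_n\ge V(r+3D/4)$, and average over $t$. This gives
$$V(r+3D/4)\le CV(r+D/2).$$
By iteration, $V(2t)\le CV(t)$ for large $t$ if $\lambda>1$, and $V(T(t)+1)\le CV(t)$ if $\lambda=1$.

*Step 2. The bound $V(2t)\le CV(t)$ when $\lambda=1$.* Take $b=1$ and a weight $\chi\ge0$ with $\chi(1)>0$ and $J(1)<0$. By Step 1, the left side of (3) is at least $-C\int_0^1\chi(x)V(rx)\,dx/x$. Proposition 2.1(ii) yields
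$$0\le\int_{[0,b_r]}\Big(J(y)+C\int_{\min(y,1)}^1\chi(x)\frac{dx}x+o(1)\Big)d\nu_r(y).$$
The integrand is bounded. For some $b'<1$ and all large $r$, it lies below a negative constant on $[b',b_r]$. Hence $V(r)-V(b'r)\le CV(b'r)$, and iteration gives the bound.

*Step 3. The rescaled limits.* Let $r_j\to\infty$. By this bound and Helly's theorem, along a subsequence, $V(r_jx)/V(r_j)$ converges to a positive nondecreasing function $\phi(x)$ at its continuity points in $(0,\infty)$. Divide (3), with $b=\infty$, by $V(r_j)$. Proposition 2.1(i) gives, for every weight,
$$\kappa\int\chi(x)\phi(\lambda x)\frac{dx}x=\int J\,d\phi.$$
This says that $\mathcal M\phi(x)=\kappa\phi(\lambda x)$ in the sense of distributions. So $\phi$ is smooth, $\phi(1)=1$, and the convergence is locally uniform.

We claim that $\phi$ is a convex combination of at most two powers $x^\theta$ with $R(\theta)=\kappa$. If $\lambda=1$, these are the only solutions of Euler's equation $x^2\phi''+\kappa\phi=0$ that are positive on $(0,\infty)$ and equal to 1 at 1.

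If $\lambda>1$, the function $g(u)=e^{u/(\lambda-1)}\phi(e^u)$ satisfies $g'(u)=Pg(u+h)$, with $P>0$ and $h$ as in (8). All its derivatives are thus positive on $\mathbb R$. By Bernstein's theorem (Widder, 1941, Chapter IV), $g(u)=\int e^{zu}d\mu(z)$ for a unique positive measure $\mu$ on $[0,\infty)$. By uniqueness, $\mu$ is carried by the roots of $z=Pe^{zh}$. There are at most two roots, and $\theta=z-1/(\lambda-1)$ turns this equation into $R(\theta)=\kappa$. This proves the claim.

Negative powers cannot appear, because $\phi$ is nondecreasing.

*Step 4. Uniqueness of the limit.* It remains to treat the case of two roots $0\le\theta_1<\theta_2$. Put $y_i=2^{\theta_i}$ and $\rho(r)=V(2r)/V(r)$. Every limit satisfies $\phi(2)\in[y_1,y_2]$ and $\phi(4)=(y_1+y_2)\phi(2)-y_1y_2$. Hence
$$\rho(2r)=\Phi(\rho(r))+o(1),\qquad\Phi(y)=y_1+y_2-y_1y_2/y.$$
The function $\Phi$ is increasing, and $\Phi(y)>y$ on $(y_1,y_2)$.

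If every limit is $x^{\theta_1}$, we are done. Otherwise, some limit satisfies $\phi(2x)/\phi(x)\to y_2$ as $x\to\infty$. Fix $y\in(y_1,y_2)$. By locally uniform convergence, $\rho>y$ on intervals $[r,2r]$ with $r$ arbitrarily large. For large $r$, $\rho(r)>y$ implies $\rho(2r)>y$, so eventually $\rho>y$. Thus $\rho\to y_2$, and every limit is $x^{\theta_2}$. □

## Appendices

### Proof of Lemma 2.1

The process $e^sZ_n(s)$ is a martingale with mean $n=m_ne^{t_n}$ and variance at most $ne^s$. If the inequality defining $\Omega_n$ fails on $[t_n+j,t_n+j+1]$, then
$$|e^sZ_n(s)-n|>m_n\zeta_ne^{t_n+3j/4}$$
somewhere on that interval. By Doob's inequality, this has probability at most $e^{1-j/2}/(m_n\zeta_n^2)$. Summing over $j\ge-1$ gives $\mathbb P(\Omega_n^c)\to0$.

By (A1) and (A2), the differences $t_n-t$, $\Delta_n-\Delta(t)$ and $T_n-T(t)$ are all $o(\zeta_n)$. On $\Omega_n$, we therefore have $Z_n(s)>m_n$ for $s<t-3\zeta_n$, and $Z_n(s)\le m_n$ for $s>t+3\zeta_n$.

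In the first region, both kernels vanish. In the second,
$$G_n(s)+1_{\{s<T_n\}}=\Delta_nZ_n(s)/m_n=\Delta(t)\big(e^{t-s}+O(\zeta_ne^{(t-s)/4})\big).$$
Between the two regions, both kernels are $O(\Delta(t))$. This proves (i) and the bounds in (iii). On $\Omega_n^*$, we also have $Z_n(s)=0$ for $s\ge T_n$.

Finally, let $s\le t+1$. Either $Z_n(s)>m_n$ and $G_n(s)=0$, or
$$G_n(s)\ge\Delta_nZ_n(t+1)/m_n-1\ge\Delta(t)/4.$$
This gives (ii). □

### Proof of Lemma 2.2

The main term is $\int G(t,s)\,d\nu(s)$. By Lemma 2.1(i), the remainder is at most
$$C\int B(t,s)V'(s)\,ds=O\big(\Delta(t)\zeta_nV(t)/t\big).$$
Since $\zeta_n=o(\Delta(t)/t)$, this is $o(\delta_nV(t))$ in both cases. □

### Proof of Proposition 2.1

Put $s=ry$, $D=\Delta(r)$ and $\psi(t)=\chi(t/r)/(t\delta(t))$, so that
$$J_r^b(y)=\int_0^{br}\psi(t)G_{n(t)}(s)\,dt.$$
On the support of $\psi$, we have $t\asymp r$, $\Delta(t)\asymp D$ and $\psi=O(r/D^2)$.

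(i) By Lemma 2.1, $G_{n(t)}(s)$ vanishes unless $t-1\le s<T_{n(t)}$. This proves the claim about supports, and we may assume that $s\asymp r$.

Let $\bar\zeta=o(D/r)$ be the supremum of $\zeta_{n(t)}$ on the support of $\psi$. Since $T'\ge1$, the integral of $B(t,s)$ over this support is $O(D\bar\zeta)$. Replacing $G_{n(t)}$ by $G$ thus costs $O(r\bar\zeta/D)=o(1)$. With $t_0$ defined by $T(t_0)=s$, we obtain
$$J_r^\infty(y)=\int_0^\infty(\psi\Delta)(s-u)e^{-u}du-\int_{t_0}^s\psi(t)\,dt+o(1). \tag{9}$$

*Case $\lambda>1$.* Here $(\psi\Delta)(t)=\chi(t/r)\Delta(t)/t$ and $t_0/s\to1/\lambda$. By the uniform continuity of $\chi$, the two integrals converge to the two terms of $J$.

*Case $\lambda=1$.* Here $\psi=2w/\Delta^2$ with $w(t)=t\chi(t/r)$. We have $w=O(r)$, $w'=O(1)$, and $w''=O(1/r)$ almost everywhere. So $(\psi\Delta)'=O(1/D)$, and the first integral in (9) equals $2w(s)/\Delta(s)+o(1)$.

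On $[t_0,s]$, we have $\Delta(t)\sim\Delta(t_0)=s-t_0$ and $w(t)=w(s)+w'(s)(t-s)+O(D^2/r)$. Therefore
$$\int_{t_0}^s\psi(t)\,dt=2w(s)\int_{t_0}^s\frac{dt}{\Delta(t)^2}-w'(s)+o(1).$$
By (A2), $\Delta$ differs by $O(D^3/r^2)$ from its affine interpolant on $[t_0,s]$. For this interpolant, the last integral is exactly $(s-t_0)/(\Delta(t_0)\Delta(s))=1/\Delta(s)$. Hence
$$\int_{t_0}^s\frac{dt}{\Delta(t)^2}=\frac1{\Delta(s)}+O(D/r^2).$$
The two terms $2w(s)/\Delta(s)$ cancel in (9), and $w(s)D/r^2\to0$. What remains is $w'(s)+o(1)=J(y)+o(1)$.

(ii) Suppose that $y>b_r$. Then $s-t>\sqrt D$ for all $t\le br$. Since $De^{-\sqrt D/4}\to0$, Lemma 2.1(iii) gives $G_{n(t)}(s)\le0$. So $J_r^b(y)\le0$.

Suppose that $y\le b_r$. In view of (i), it suffices to show that
$$\int_{br}^\infty\psi(t)G_{n(t)}(s)\,dt\ge0.$$
By Lemma 2.1(ii), the integrand is nonnegative for $t\ge s-1$. This settles the case $s\le br+1$.

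Otherwise, $1<s-br\le\sqrt D$. Since $\chi(b)>0$, we have $\psi(t)\sim\psi(br)$ uniformly on $[br,s]$. The kernel is at least $-1$ everywhere, and at least $D/C$ for $t\in[s-1,s-\frac12]$. The integral is therefore at least $\psi(br)(D/C-2\sqrt D)$, which is positive for large $r$. □

### Proof of Lemma 3.1

Let $a\in(1,A)$ be the largest zero of $f$, and let $g=f1_{[a,\infty)}$. By Step 1 of the proof of Theorem 1, $dg$ is a probability measure on $[a,A]$. For a function $\chi$, put
$$\Lambda(y)=\int_0^y\chi(x)\kappa(x)\frac{dx}x,\qquad \Psi(y)=J(y)+\Lambda(y/\lambda).$$
The required inequality is $\Psi<\Lambda(b)$ on $[0,b]$.

Choose $a'\in(1,a)$ close to $a$. Set $\chi=0$ on $(0,a']$ and $\chi(y)=c(y-a')^2/y$ on $[a',a]$, with $c>0$. Then $J$ is increasing on $[a',a]$. This is clear for $\lambda=1$. For $\lambda>1$, it follows from $J'\ge(\lambda-1)\chi'-\chi/y$ when $a-a'$ is small. Thus $\Psi$ is increasing there, and we choose $c$ so that $\Psi(a)=1$.

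Continue $\chi$ to $[a,A]$ by solving the linear Volterra equation $\Psi=1$. The result is continuous, with a Lipschitz derivative if $\lambda=1$, and $\Psi\le1$ on $[0,A]$.

It suffices to find $b<A$ with $\Lambda(b)>1$ and $\chi>0$ on $(a',b]$. We can then alter $\chi$ beyond $b$ to obtain a nonnegative weight supported in $(1,A)$, which does not affect $J$ on $[0,b]$.

Suppose that $\chi$ has a first zero $y_1$ in $(a,A]$. If $\lambda>1$, the equation $\Psi(y_1)=1$ reads
$$\Lambda(y_1/\lambda)=1+\int_{y_1/\lambda}^{y_1}\chi(x)\frac{dx}x>1,$$
and we take $b=y_1/\lambda$. If $\lambda=1$, then $(y\chi)'=1-\Lambda$ must be negative at some $b\in(a,y_1)$.

Suppose instead that $\chi>0$ on $(a',A]$. We use (4), with Fubini's theorem if $\lambda>1$ and integration by parts if $\lambda=1$. This gives
$$\int J\,dg=\int_a^A\chi(x)\kappa(x)g(\lambda x)\frac{dx}x-Q,$$
where $Q=\int_0^a\chi(x)g(\lambda x)\,dx/x$ if $\lambda>1$, and $Q=a\chi(a)f'(a)$ if $\lambda=1$. In both cases $Q>0$. Hence
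$$\int J\,dg<\int_0^A\chi(x)\kappa(x)g(\lambda x)\frac{dx}x=\int\big(\Lambda(A)-\Lambda(y/\lambda)\big)dg(y).$$
Since $\Psi=1$ on the support of $dg$, this says that $\Lambda(A)>1$. Any $b<A$ close enough to $A$ will do. □
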